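# Which Methods for Mathematical Programs with Complementarity Constraints Reach Approximately Stationary Points? Exact Criteria and Algorithmic Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate weak, Clarke, and Mordukhovich (AW-, AC-, and AM-) stationarity were introduced to analyze methods for mathematical programs with complementarity constraints (MPCCs) without constraint qualifications. We ask which methods produce such points. We model a method by the relation it imposes between a parameter, the constraint values, and the multipliers. We characterize the relations for which all feasible limit points are approximately stationary on $C^1$ problems. For subanalytic relations, we give a second characterization for problems with subanalytic constraints.

We then classify the relaxations that confine each complementarity pair to $tR$, where $R\subset\mathbb R^2$ is closed and semialgebraic, assuming exact feasibility and complementarity in the subproblems. With at least two pairs, a convergence theorem under MPCC-LICQ extends to the corresponding sequential condition for all subanalytic constraints if and only if $R$ is star-shaped or flat at infinity. It extends to all $C^1$ problems if and only if $R$ is flat at infinity. In particular, the Scholtes and Lin–Fukushima relaxations reach AC-stationary points whenever the constraints are subanalytic. Finally, a published AC-stationarity theorem for the elastic mode fails for $C^\infty$ data. For a positive elastic bound, we prove it under either subanalyticity or MPCC-CPLD.

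**Key words.** complementarity constraints, sequential optimality conditions, relaxation methods, subanalytic functions

**AMS subject classifications.** 90C30, 90C33, 90C46, 65K05

## 1. Introduction

We consider the problem

$$
\text{(MPCC)}\qquad \min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in L,\ \ i=1,\dots,m,
$$

where $L=\{(a,b)\ge0\mid ab=0\}$ and the functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, $h:\mathbb R^n\to\mathbb R^q$, and $G,H:\mathbb R^n\to\mathbb R^m$ are $C^1$.

A typical convergence theorem for (MPCC) asserts that feasible limit points are weakly, Clarke, or Mordukhovich (W-, C-, or M-) stationary under a constraint qualification (CQ) such as MPCC-LICQ. See [10, 17], and [15] for a recent instance. Andreani, Haeser, Secchin, and Silva [2] introduced AW-, AC-, and AM-stationarity, which hold at minimizers without any CQ. A method that reaches such points yields exact stationarity under very weak CQs.

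In [2], AC-stationarity is proved for an augmented Lagrangian method under a generalized Kurdyka–Łojasiewicz (GKL) inequality. It is also stated for the elastic mode of [5] with no such hypothesis. Ramos [18] obtained results of AM type for several particular methods. The paper [2] closes with the expectation that most MPCC algorithms generate one of the three conditions.

We ask *which ones do, and whether this can be read off from the method alone*. The behavior under MPCC-LICQ does not decide the matter.

*Example 1.* Minimize $(x_1-3)^2+(x_2-1)^2$ subject to $(x_1,x_3)\in L$ and $(x_2,x_3)\in L$. The smoothing approach [9] requires $x>0$ and $x_1x_3=x_2x_3=t^2$. Its global minimizers $(2,2,t^2/2)$ tend to $(2,2,0)$. The only active gradient there is $(0,0,1)$, while $\nabla f=(-2,2,0)$. Thus the limit is not AW-stationary, although the constraints are linear. Under MPCC-LICQ, this method has C-stationary limits, just like the relaxation $G_iH_i\le t^2$ of Scholtes [20].

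We give two exact criteria, one for $C^1$ data (Theorem 3.3) and one for subanalytic methods and constraints (Theorem 3.5). The second says that the multiplier signs need only be checked along arcs on which the integral $\int\lambda^Tdw$, of the multipliers against the constraint values, is finite. For scale-invariant semialgebraic relaxations, both criteria reduce to plane geometry (Theorem 4.2). What separates the two methods of Example 1 is that the set of Scholtes is star-shaped.

To our knowledge, no necessary and sufficient conditions of this kind were known. For the Scholtes and Lin–Fukushima relaxations, the standard results assume MPCC-MFCQ [10, 13], which excludes some linear problems. We need no CQ when the constraints are subanalytic. For the Scholtes relaxation we also cover $C^1$ data under MPCC-CPLD (Theorem 5.3).

Several of our tools are classical. Differentiating along a selected arc is the argument behind the Bochnak–Łojasiewicz inequality [6]. Łojasiewicz-type hypotheses were used for sequential optimality conditions in [4], together with a counterexample in their absence. Lemma 5.1 refines an argument of [3].

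Section 2 fixes the terminology, and section 3 proves the two criteria. Section 4 classifies the relaxations. Section 5 treats inexact methods and corrects [2, Theorem 5.6]. Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $u*v$ is the componentwise product, and $[v]_+=\max\{v,0\}$. The columns of $\nabla F(x)$ are the gradients of the components of $F$. The letter X stands for W, C, or M.

## 2. Approximate stationarity and schemes

Put $F=(-g,-h,G,H)$ and $d=p+q+2m$. We split $w\in\mathbb R^d$ as $(w^g,w^h,w^G,w^H)$ and write $w_{(i)}=(w^G_i,w^H_i)$. The constraints read $F(x)\in D$, where

$$D=\{w\mid w^g\ge0,\ w^h=0,\ w_{(i)}\in L\ \ \forall i\}.$$

Let $Q^W=\mathbb R^2$, $Q^C=\{\nu\mid\nu_1\nu_2\ge0\}$, and $Q^M=\{\nu\mid\nu_1\nu_2=0\}\cup\mathbb R^2_+$. For $w^*\in D$, the active set is $A=\{j\mid w_j^*=0\}$, and we define

$$N^X(w^*)=\{\lambda\mid\lambda^g\ge0,\ \ \lambda_j=0\ \ \forall j\notin A,\ \ \lambda_{(i)}\in Q^X\ \ \forall i\}.$$

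This cone is closed, and

$$\lambda\in N^X(w^*),\quad e\ge0\quad\Longrightarrow\quad e*\lambda\in N^X(w^*).\tag{2.1}$$

**Definition 2.1.** Let $x^*$ be feasible and $N=N^X(F(x^*))$. The point $x^*$ is *X-stationary* if $\nabla f(x^*)\in\nabla F(x^*)N$. It is *AX-stationary* if there are $x^k\to x^*$ and $\lambda^k$ with

$$\nabla f(x^k)-\nabla F(x^k)\lambda^k\to0,\qquad\operatorname{dist}(\lambda^k,N)\to0.$$

It is *AX-regular* if $\limsup_{x\to x^*}\nabla F(x)N\subset\nabla F(x^*)N$.

These are the notions of [2, Definitions 3.2, 3.3, and 4.1]. Since $\nabla F(x^k)$ is bounded, we may always take $\lambda^k\in N$. An AX-stationary, AX-regular point is X-stationary.

MPCC-LICQ is the linear independence of $\nabla F_j(x^*)$, $j\in A$. Call $\zeta\in\mathbb R^d$ *admissible* if $\operatorname{supp}\zeta\subset A$ and $\zeta^g\ge0$. MPCC-CPLD requires that, for each admissible $\zeta\ne0$ with $\nabla F(x^*)\zeta=0$, the gradients indexed by $\operatorname{supp}\zeta$ be linearly dependent near $x^*$. It holds for affine constraints and implies AC-regularity [2, Theorem 4.10].

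**Definition 2.2.** A *scheme* is a set $\Gamma\subset(0,\infty)\times\mathbb R^d\times\mathbb R^d$. A *run* of $\Gamma$ on (MPCC) is a sequence $(t_k,x^k,\lambda^k)$ such that

$$t_k\to0,\qquad(t_k,F(x^k),\lambda^k)\in\Gamma,\qquad\nabla f(x^k)-\nabla F(x^k)\lambda^k\to0.$$

The run is *exact* if the last expression is always zero. We call $\Gamma$ *X-sound* on a class of problems if, for every run on a problem of the class, all feasible limit points of $\{x^k\}$ are AX-stationary.

Here $p,q,m$ are fixed and $n$ is arbitrary. A scheme records everything in a subproblem's stopping test except the gradient residual. Soundness therefore covers every solver that meets this test. Its failure means that some sequence passing the test has a bad limit.

We call the constraints *tame* if $F$ is $C^1$ and its restrictions to closed balls have subanalytic graphs. This includes analytic maps and $C^1$ semialgebraic maps. Nothing is required of $f$ beyond $C^1$.

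Semialgebraic sets and bounded subanalytic sets are *globally subanalytic*. This class is stable under first-order definitions, including differentiation. Definable choice and Puiseux expansions give the following standard fact; see [8].

**Lemma 2.3.** *Let $S\subset(0,1)\times\mathbb R^N$ be globally subanalytic, with nonempty fiber over every small $r>0$. Then there are an integer $\ell\ge1$ and a map $\gamma$, meromorphic at $0$, such that $(s^\ell,\gamma(s))\in S$ for all small $s>0$.*

Bounded components of $\gamma$ are analytic at $0$.

## 3. Exact criteria for approximate stationarity

Both criteria rest on the same family of test problems.

**Lemma 3.1.** *Let $\omega,e,\sigma:\mathbb R\to\mathbb R^d$ and $\alpha:\mathbb R\to\mathbb R$ be $C^1$, with $e\ge0$ and $\omega(0)=w^*\in D$. For $x=(r,u)\in\mathbb R\times\mathbb R^d$, define an MPCC by*

$$F(x)=\omega(r)+e(r)*u,\qquad f(x)=\sigma(r)^Tu+\alpha(r).$$

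1. *At $x=(r,0)$, we have $\nabla f=\nabla F\lambda$ if and only if $\sigma(r)=e(r)*\lambda$ and $\alpha'(r)=\lambda^T\omega'(r)$.*
2. *If the origin is AX-stationary, then $\sigma(0)\in N^X(w^*)$.*

*Proof.* The first item follows by differentiation. For the second, the $u$-components in Definition 2.1 give $e(r_k)*\lambda^k\to\sigma(0)$ for some $r_k\to0$ and $\lambda^k\in N^X(w^*)$. Now use (2.1) and closedness. ∎

**Lemma 3.2.** *Suppose that $e^k>0$, that $e^k*\lambda^k\to\sigma^*$, and that $\lambda_j^k\to0$ whenever $\sigma_j^*=0$. If $\sigma^*\in N^X(w^*)$, then $\operatorname{dist}(\lambda^k,N^X(w^*))\to0$.*

*Proof.* Replace $\lambda^k_j$ by zero whenever $\sigma^*_j=0$. This changes $\lambda^k$ by $o(1)$. For large $k$ the result has the signs of $\sigma^*$, so it lies in $N^X(w^*)$ by (2.1). ∎

### 3.1. Smooth constraints

**Theorem 3.3.** *For any scheme $\Gamma$, the following are equivalent.*

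- (a) *$\Gamma$ is X-sound on all $C^1$ problems.*
- (b) *Feasible limit points of exact runs on $C^\infty$ problems are AX-stationary.*
- (c) *If $(t_k,w^k,\lambda^k)\in\Gamma$, $t_k\to0$, and $w^k\to w^*\in D$, then $\operatorname{dist}(\lambda^k,N^X(w^*))\to0$.*

*Proof.* Clearly (c) ⇒ (a) ⇒ (b). Suppose that (c) fails. Passing to a subsequence, the distance stays bounded away from zero. Put

$$e_j^k=1/\max\{1,|\lambda_j^k|\},\qquad\sigma^k=e^k*\lambda^k.$$

Along a further subsequence, $v^k=(w^k,e^k,\sigma^k)$ converges to some $v^*=(w^*,e^*,\sigma^*)$. By Lemma 3.2, $\sigma^*\notin N^X(w^*)$.

We interpolate as in the special curve lemma of [14]. Take $C^\infty$ functions $\beta_l:\mathbb R\to[0,1]$ with disjoint compact supports in $(0,\infty)$ and $\beta_l=1$ near $1/l$. Choose increasing indices $k_l$ with $\|\beta_l\|_{C^l}\|v^{k_l}-v^*\|\le2^{-l}$. Then

$$(\omega,e,\sigma)=v^*+\sum_l\beta_l\,(v^{k_l}-v^*)$$

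is a $C^\infty$ curve with $e\ge0$. It equals $v^*$ at $0$ and is constant, equal to $v^{k_l}$, near $1/l$.

Apply Lemma 3.1 with $\alpha=0$. The triples $(t_{k_l},(1/l,0),\lambda^{k_l})$ form an exact run, and its limit is not AX-stationary. Thus (b) fails. ∎

### 3.2. Tame constraints

The plateaus used above are not available to analytic functions. The following notion measures exactly what this changes.

**Definition 3.4.** An *arc* of $\Gamma$ is a map $s\mapsto(t(s),w(s),\lambda(s))\in\Gamma$, defined for small $s>0$, such that $t$ and $w$ are analytic at $0$, $\lambda$ is meromorphic at $0$, $t(0)=0$, and $w(0)\in D$. It has *finite action* if $\lambda^Tw'$ is integrable near $0$.

Since $\lambda^Tw'$ is meromorphic, finite action is equivalent to $\lambda^Tw'$ being analytic at $0$. It is also equivalent to $s\lambda^Tw'\to0$.

**Theorem 3.5.** *For a globally subanalytic scheme $\Gamma$, the following are equivalent.*

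- (a) *$\Gamma$ is X-sound on all problems with tame constraints.*
- (b) *Feasible limit points of exact runs on analytic problems are AX-stationary.*
- (c) *Along every arc of finite action, $\operatorname{dist}(\lambda(s),N^X(w(0)))\to0$ as $s\downarrow0$.*

*Proof.* Clearly (a) ⇒ (b).

(c) ⇒ (a). Suppose that a run has a subsequence converging to a feasible $x^*$ that is not AX-stationary. Put $N=N^X(F(x^*))$. Along this subsequence, eventually $\operatorname{dist}(\lambda^k,N)\ge\eta$ for some $\eta>0$. Hence, for every small $r>0$, the system

$$
\begin{gathered}
(t,w,\lambda)\in\Gamma,\qquad w=F(x),\qquad t\le r,\qquad\|x-x^*\|\le r,\\
\|\nabla f(x^*)-\nabla F(x)\lambda\|\le r,\qquad\operatorname{dist}(\lambda,N)\ge\eta
\end{gathered}
$$

has a solution $(t,x,w,\lambda)$. The system is globally subanalytic, so Lemma 2.3 gives an arc of $\Gamma$ with $w(s)=F(x(s))$ and $x$ analytic at $0$. The function

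$$\lambda^Tw'=\big(\nabla F(x)\lambda\big)^Tx'\tag{3.1}$$

is bounded. The arc thus has finite action, and it violates (c).

(b) ⇒ (c). Take an arc of finite action that violates (c). Let $\kappa_j\ge0$ be the order of the pole of $\lambda_j$, with $\kappa_j=0$ if there is none. Define

$$e_j(s)=s^{\kappa_j},\qquad\sigma(s)=e(s)*\lambda(s),\qquad\alpha(s)=\int_0^s\lambda^Tw'.$$

These functions are analytic at $0$. If $\sigma_j(0)=0$, then $\kappa_j=0$ and $\lambda_j(s)\to0$. Lemma 3.2 therefore gives $\sigma(0)\notin N^X(w(0))$.

Substitute $s=\varepsilon r^2/(1+r^2)$ in $w,e,\sigma,\alpha$, with $\varepsilon>0$ small. We obtain analytic functions on $\mathbb R$ with $e\ge0$. In the problem of Lemma 3.1, the points $(1/k,0)$, with the corresponding values of $t$ and $\lambda$, form an exact run. Its limit is not AX-stationary. ∎

## 4. From MPCC-LICQ to approximate stationarity

Let $R\subset\mathbb R^2$ be closed and semialgebraic, with $tR\to L$ in the Painlevé–Kuratowski sense as $t\downarrow0$. Consider the subproblems

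$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad(G_i(x),H_i(x))\in tR,\ \ i=1,\dots,m.\tag{4.1}$$

For $z\in R$, let $M(z)$ be the cone of inward regular normals. Thus $\nu\in M(z)$ means that $\nu^T(z'-z)\ge-o(\|z'-z\|)$ for $z'\in R$. The semialgebraic scheme $\Gamma_R$ consists of all $(t,w,\lambda)$ with

$$w^g\ge0,\quad\lambda^g\ge0,\quad w^g*\lambda^g=0,\quad w^h=0,\quad w_{(i)}/t\in R,\quad\lambda_{(i)}\in M(w_{(i)}/t)\ \ \forall i.$$

For any $C^1$ description of $tR$, KKT points of (4.1) with $t\downarrow0$ give exact runs of $\Gamma_R$.

We first describe $R$ at infinity. Since $tR\to L$, the asymptotic directions of $R$ are exactly $(1,0)$ and $(0,1)$. We treat the first, as the second is symmetric.

By cell decomposition, for large $a_0$ the set $R\cap\{a>a_0,\ |b|\le a\}$ consists of the graphs of analytic semialgebraic functions $\varphi_1<\dots<\varphi_r$, all $o(a)$, and of some of the bands between consecutive graphs. We list only the graphs contained in the boundary of $R$. At $z=(a,\varphi_l(a))$, the cone $M(z)$ is the line spanned by $(-\varphi_l'(a),1)$ or one of its half-lines, and the choice does not depend on $a$. At the other points of this region, $M(z)=\{0\}$.

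By Puiseux expansion, each $\varphi=\varphi_l$ is either zero or satisfies

$$\varphi(a)\sim ca^\theta,\qquad a\varphi'(a)=(\theta+o(1))\varphi(a),\qquad c\ne0,\quad\theta<1.$$

For $\nu=\kappa(-\varphi',1)$ we have $\nu_1a=-\kappa a\varphi'$ and $\nu^Tz=\kappa(\varphi-a\varphi')$. After enlarging $a_0$, all $z=(a,b)$ in the region and all $\nu\in M(z)$ therefore satisfy

$$|\nu_1|\,a\le C|\nu^Tz|,\qquad|\nu_1|\le\epsilon(a)|\nu_2|,\tag{4.2}$$

where $C$ is a constant and $\epsilon(a)\to0$ as $a\to\infty$.

We call $R$ *flat* (at infinity) if all the functions $\varphi_l$, in both directions, are constant. It is *star-shaped* if $sR\subset R$ for all $s\in[0,1]$.

**Lemma 4.1.**

1. *$R$ is star-shaped if and only if $\nu^Tz\le0$ for all $z\in R$ and $\nu\in M(z)$.*
2. *If $R$ is not flat, there are $z\in R$ and $\nu\in M(z)$ with $\nu^Tz<0$.*

*Proof.* If $R$ is star-shaped, then $-z$ is a feasible direction at $z$, so $\nu^Tz\le0$.

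For the converse we use Bony's invariance argument [7]. Fix $z_0\in R$ and let $u(s)=\operatorname{dist}(sz_0,R)^2$, a locally Lipschitz function. If $z\in R$ is nearest to $sz_0$, then $z-sz_0\in M(z)$. Wherever $u$ is differentiable in $(0,1)$, we get

$$u'(s)=2(sz_0-z)^Tz_0=\frac2s\Big(\|sz_0-z\|^2+(sz_0-z)^Tz\Big)\ge0.$$

Since $u\ge0$ and $u(1)=0$, the function $u$ vanishes on $[0,1]$.

For the second item, suppose that some $\varphi_l$ is not constant. Then $\varphi_r>0$ or $\varphi_1<0$ for large $a$. Take $\nu=(\varphi_r',-1)$ on the top graph in the first case, and $\nu=(-\varphi_1',1)$ on the bottom graph in the second. The sign of $\nu^Tz$ follows from $\theta<1$. ∎

**Theorem 4.2.** *Let $m\ge2$, and consider the condition*

$$M(z)\subset Q^X\quad\text{for all }z\in R.\tag{4.3}$$

- (a) *All feasible limit points of runs of $\Gamma_R$ that satisfy MPCC-LICQ are X-stationary if and only if (4.3) holds.*
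- (b) *$\Gamma_R$ is X-sound on problems with tame constraints if and only if (4.3) holds and $R$ is flat or star-shaped.*
- (c) *$\Gamma_R$ is X-sound on all $C^1$ problems if and only if (4.3) holds and $R$ is flat.*

*If the geometric condition in (b) or (c) fails, then an exact run converges to a feasible point that is not even AW-stationary. The problem can be taken analytic in (b) and $C^\infty$ in (c).*

*Proof. Necessity of (4.3).* Suppose that $\nu\in M(z)\setminus Q^X$. Let $\lambda_{(1)}=\nu$, with all other components of $\lambda$ zero. Take $F(x)=x$ and $f(x)=\lambda^Tx$. The points with $x^g=0$, $x^h=0$, and $x_{(i)}=tz$ for all $i$ give an exact run converging to $0$. There MPCC-LICQ holds, and the unique multiplier $\lambda$ is not in $N^X(0)$. So (4.3) is necessary in all three statements.

*Sufficiency.* Assume (4.3). If $(t,w,\lambda)\in\Gamma_R$ and $w$ is near $w^*\in D$, then the inactive components of $\lambda^g$ vanish. Deleting the multipliers of the inactive $G_i$ and $H_i$ then gives an element of $N^X(w^*)$. So we only need to show that these multipliers tend to zero. By symmetry, consider a pair with $w^*_{(i)}=(a^*,0)$ and $a^*>0$. For small $t$, the point $w_{(i)}/t$ lies in the region of (4.2).

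(a) Along a convergent run, the second inequality in (4.2) shows that the inactive part of $\lambda^k$ is negligible compared with the active part. MPCC-LICQ then bounds the active part. Hence the inactive part tends to zero, and any limit point of $\{\lambda^k\}$ is an X-multiplier.

(c) If $R$ is flat, then $\lambda^G_i=0$. Theorem 3.3 applies.

(b) It remains to treat a star-shaped $R$. Consider any arc of $\Gamma_R$. For each $j$, one of $w_j^g$ and $\lambda_j^g$ vanishes identically, and $w^h=0$. Thus $g$ and $h$ contribute nothing to $\lambda^Tw'$.

The curve $z_i=w_{(i)}/t$ is differentiable and lies in $R$, so its derivative is orthogonal to $M(z_i)$. Consequently,

$$\lambda^Tw'=\frac{t'}{t}\sum_{i=1}^m\lambda_{(i)}^Tw_{(i)}.\tag{4.4}$$

The ratio $st'/t$ tends to a positive integer, so finite action means that the sum in (4.4) tends to zero. By Lemma 4.1, each of its terms is nonpositive. Hence each term tends to zero. For the pair under consideration, (4.2) gives

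$$|\lambda_i^G|\,w_i^G\le C\,|\lambda_{(i)}^Tw_{(i)}|\to0.$$

Since $w_i^G\to a^*>0$, we get $\lambda_i^G\to0$. Theorem 3.5 applies.

*Necessity of the geometric conditions.* Suppose that $R$ is not flat, say with $\varphi=\varphi_l$ nonconstant in the direction $(1,0)$. For small $t>0$, put

$$z(t)=\big(1/t,\ \varphi(1/t)\big),\qquad\nu(t)=\pm\big(1,\ -1/\varphi'(1/t)\big),$$

with the sign chosen so that $\nu(t)\in M(z(t))$. Fix any $\hat z\in R$ and set

$$w_{(1)}=tz(t),\qquad\lambda_{(1)}=\nu(t),\qquad w_{(i)}=t\hat z\quad(i\ge2).$$

Let all remaining components of $w$ and $\lambda$ be zero. Then $w_{(1)}\to(1,0)$ while $|\lambda_1^G|=1$. This violates Theorem 3.3(c) with X = W, which finishes (c).

Suppose in addition that $R$ is not star-shaped. By (4.2), the function $\eta(t)=\nu(t)^Tz(t)$ is nonzero, so it has constant sign for small $t$. Lemma 4.1 shows that the product of a point of $R$ with one of its normals takes both signs. We can therefore choose $\hat z$ and $\hat\nu\in M(\hat z)$ with $\eta(t)\,\hat\nu^T\hat z<0$. Change the second multiplier to

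$$\lambda_{(2)}=-\frac{\eta(t)}{\hat\nu^T\hat z}\,\hat\nu\in M(\hat z).$$

The sum in (4.4) now vanishes identically. All components are semialgebraic in $t$, so a substitution $t=s^\ell$ produces an arc of finite action. Along it $w_{(1)}\to(1,0)$ and $|\lambda_1^G|=1$. Theorem 3.5 with X = W finishes (b). ∎

The assumption $m\ge2$ was used only in the last step. For $m=1$, nothing can cancel in (4.4), and (4.3) alone gives soundness for tame constraints.

The hypotheses are checked by inspection for the following classical sets, and we obtain the guarantees shown for $m\ge2$. "None" means that AW-stationarity can fail.

| Method | $R$ | Shape | MPCC-LICQ | Tame | $C^1$ |
|---|---|---|---|---|---|
| Kanzow–Schwartz [12] | $a,b\ge0,\ \min\{a,b\}\le1$ | flat | M | AM | AM |
| Kadrani et al. [11] | $a,b\ge-1,\ (a-1)(b-1)\le0$ | flat | M | AM | AM |
| Scholtes [20] | $a,b\ge0,\ ab\le1$ | star-shaped, not flat | C | AC | none |
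| Lin–Fukushima [16] | $ab\le1,\ (a+1)(b+1)\ge1$ | star-shaped, not flat | C | AC | none |
| Smoothing [9] | $a,b>0,\ ab=1$ | neither | C | none | none |

The MPCC-LICQ column is classical, and the first two rows are in line with [18]. The third and fourth rows give the following consequence.

**Corollary 4.3.** *If the constraints are tame, then every limit point of KKT points of the Scholtes or Lin–Fukushima subproblems, as $t\downarrow0$, is AC-stationary. It is C-stationary if it is AC-regular, and in particular if the constraints are affine.*

Such limit points are feasible because $tR\to L$. In Example 1, the two terms of the sum in (4.4) are $-8$ and $8$. This is the cancellation that star-shapedness prevents.

## 5. Algorithmic consequences for inexact methods

Inexact feasibility or complementarity changes the scheme, and it can weaken the conclusions [13]. We now give a sufficient condition that tolerates such errors. It applies to tame constraints and also to $C^1$ constraints satisfying MPCC-CPLD.

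### 5.1. A sufficient condition

Throughout this subsection, $x^k\to x^*$ with $x^*$ feasible, $w^k=F(x^k)$, and $A$ is the active set at $F(x^*)$.

**Lemma 5.1.** *If MPCC-CPLD holds at $x^*$ and the vectors $\zeta^k$ are admissible, then*

$$|(\zeta^k)^Tw^k|\le o(1)\Big(\sum_j|\zeta_j^kw_j^k|+\|\nabla F(x^k)\zeta^k\|\Big).$$

*Proof.* Say that $v$ *conforms* to $\zeta$ if each nonzero $v_j$ has the sign of $\zeta_j$. A *circuit at $x$* is a nonzero vector of $\ker\nabla F(x)$ with minimal support. Every nonzero kernel vector has a circuit conforming to it [19].

Let $v$ be an admissible circuit at $x^*$, with support $J$. By MPCC-CPLD, $\nabla F_J(x)$ has rank $|J|-1$ near $x^*$. Its kernel is thus spanned by a vector $v(x)$ that tends to $v$ as $x\to x^*$. By the constant rank theorem, one component of $F_J$ is locally a $C^1$ function of the others, or is zero if $|J|=1$. Linearizing this relation at $F_J(x^*)=0$ gives

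$$v^TF(x)=o(\|F_J(x)\|).\tag{5.1}$$

Subtract conforming circuits at $x^k$ from $\zeta^k$ one at a time, each time reducing the support. This gives

$$\zeta^k=\zeta^{k,0}+\zeta^{k,1}+\dots+\zeta^{k,r},\qquad r\le d,$$

where all terms conform to $\zeta^k$, the terms $\zeta^{k,l}$ with $l\ge1$ are circuits at $x^k$, and no nonzero vector of $\ker\nabla F(x^k)$ conforms to $\zeta^{k,0}$. It suffices to argue along subsequences on which $r$ and all signs are fixed and the normalized nonzero terms converge.

We claim that $\|\zeta^{k,0}\|=O(\|\nabla F(x^k)\zeta^k\|)$. Note that $\nabla F(x^k)\zeta^k=\nabla F(x^k)\zeta^{k,0}$. If the claim failed, the limit of $\zeta^{k,0}/\|\zeta^{k,0}\|$ would lie in $\ker\nabla F(x^*)$, and some circuit $v$ at $x^*$ would conform to it. Then $v(x^k)$ would conform to $\zeta^{k,0}$ for large $k$, which is impossible. Since $w_A^k\to0$, the claim gives $(\zeta^{k,0})^Tw^k=o(1)\|\nabla F(x^k)\zeta^k\|$.

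For $l\ge1$, the limit of $\zeta^{k,l}/\|\zeta^{k,l}\|$ lies in $\ker\nabla F(x^*)$. Let $v$ be a circuit at $x^*$ conforming to it, with support $J$. The gradients indexed by $J$ are dependent at $x^k$, so minimality gives $J=\operatorname{supp}\zeta^{k,l}$. Hence $\zeta^{k,l}/\|\zeta^{k,l}\|\to v/\|v\|$, a vector with no zero entry in $J$. By (5.1),

$$(\zeta^{k,l})^Tw^k=o(1)\sum_j|\zeta_j^{k,l}w_j^k|.$$

Summing over $l$ and using $\sum_l|\zeta_j^{k,l}|=|\zeta_j^k|$ completes the proof. ∎

**Proposition 5.2.** *Let $\nabla f(x^k)-\nabla F(x^k)\lambda^k\to0$ with $\lambda^{g,k}\ge0$. Put $N=N^X(F(x^*))$ and $E_k=\sum_{j\in A}|\lambda_j^kw_j^k|$. Assume that*

- (i) *$\lambda_j^kw_j^k\le o(1)$ for each $j\in A$;*
- (ii) *$\operatorname{dist}(\lambda^k,N)\le CE_k+o(1)$ for some constant $C$.*

*If the constraints are tame, or if MPCC-CPLD holds at $x^*$, then $E_k\to0$ and $x^*$ is AX-stationary.*

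*Proof.* By (ii), it suffices to prove that $E_k\to0$.

Assume MPCC-CPLD, and obtain $\zeta^k$ from $\lambda^k$ by deleting the inactive components. By (ii), $\nabla F(x^k)\zeta^k=O(1+E_k)$. By (i), $(\zeta^k)^Tw^k=-E_k+o(1)$. Lemma 5.1 yields $E_k=o(1+E_k)$, so $E_k\to0$.

Now let the constraints be tame, and suppose that $E_k\ge\eta>0$ along a subsequence. Writing $E=\sum_{j\in A}|\lambda_jw_j|$, apply Lemma 2.3 to the system

$$
\begin{gathered}
w=F(x),\qquad\|x-x^*\|\le r,\qquad\|\nabla f(x^*)-\nabla F(x)\lambda\|\le r,\\
\lambda_jw_j\le r\ \ (j\in A),\qquad\operatorname{dist}(\lambda,N)\le CE+r,\qquad E\ge\eta.
\end{gathered}
$$

Along the resulting curve, $s\lambda^Tw'\to0$ by (3.1). For $j\in A$, either $w_j\equiv0$ or $sw_j'=(\kappa_j+o(1))w_j$ with $\kappa_j\ge1$. Hence

$$\sum_{j\in A}s\lambda_jw_j'\le-E/2+o(1).$$

For $j\notin A$, we have $|\lambda_j|\le CE+r$ and $sw_j'\to0$. Altogether $s\lambda^Tw'\le-\eta/4$ for small $s$, a contradiction. ∎

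### 5.2. The Scholtes, elastic mode, and augmented Lagrangian methods

We drop the index $k$ where no confusion arises. In each method below, $\varepsilon_k\to0$ bounds the norm of the gradient of the subproblem's Lagrangian, and multipliers of inequalities are nonnegative.

**(S) Inexact Scholtes relaxation.** The constraints are $g\le0$, $h=0$, $G,H\ge0$, and $G_iH_i\le\tau_k$, where $\tau_k\downarrow0$. The multipliers are $\mu^g,\mu^h,\mu^G,\mu^H,\delta$. The product of each constraint function with its multiplier, including those of $h$, is at most $\varepsilon_k=O(\tau_k)$ in absolute value.

**(E) Elastic mode [5].** Put $c=(g,h,-h)$ and fix $\bar\xi>0$. The subproblem is

$$\min_{x,\xi}\ f+\rho\xi+\rho\,G^TH\quad\text{s.t.}\quad c\le\xi\mathbf 1,\quad G,H\ge0,\quad0\le\xi\le\bar\xi,$$

with multipliers $\mu^c,\mu^G,\mu^H,\mu^-,\mu^+$. We assume $\rho_k\ge\rho_1>0$ and $\rho_k\varepsilon_k\to0$. The iterates satisfy $G,H\ge0$, $0\le\xi\le\bar\xi$, and

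$$
\begin{gathered}
c-\xi\mathbf 1\le\varepsilon\mathbf 1,\qquad|(\mu^c)^T(c-\xi\mathbf 1)|\le3\varepsilon,\\
(\mu^G)^TG\le\varepsilon,\qquad(\mu^H)^TH\le\varepsilon,\qquad\xi\mu^-+(\bar\xi-\xi)\mu^+\le\varepsilon.
\end{gathered}
$$

This includes the $\varepsilon$-first order points of [2, Definition 5.4].

**(A) Safeguarded augmented Lagrangian [1].** The method is applied to $g\le0$, $h=0$, $G,H\ge0$, $G*H\le0$, with bounded estimates $\bar\mu$ and $\rho_k\to\infty$. Its multipliers are

$$
\begin{gathered}
\mu^g=[\bar\mu^g+\rho g]_+,\qquad\mu^h=\bar\mu^h+\rho h,\qquad\delta=[\bar\mu^0+\rho\,G*H]_+,\\
\mu^G=[\bar\mu^G-\rho G]_+,\qquad\mu^H=[\bar\mu^H-\rho H]_+.
\end{gathered}
$$

**Theorem 5.3.** *Let $x^*$ be a feasible limit point of (S), (E), or (A). If the constraints are tame, then $x^*$ is AC-stationary. If $x^*$ satisfies MPCC-CPLD, then it is AC-stationary and C-stationary.*

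For (A), the tame case is essentially [2, Theorem 5.1]. The new point there is that MPCC-CPLD can replace the GKL inequality.

*Proof.* Pass to a subsequence converging to $x^*$. In (E), put $\delta_i=\rho$, and let $\mu^h$ be the difference of the multipliers of $h$ and $-h$. In all three cases, the vector

$$\lambda=(\mu^g,\ \mu^h,\ \mu^G-\delta*H,\ \mu^H-\delta*G)$$

satisfies $\nabla f-\nabla F\lambda\to0$. We will verify three properties.

1. $\lambda_jw_j\le o(1)$ for the components of $g$ and $h$, and $\mu_j^g\to0$ if $g_j(x^*)<0$.
2. Each of $\mu_i^GG_i$, $\mu_i^HH_i$, and $-\delta_iG_iH_i$ is at most $o(1)$. Moreover, $\mu_i^G\to0$ if $G_i(x^*)>0$, and likewise for $H_i$.
3. $\operatorname{dist}(\lambda_{(i)},Q^C)\to0$ if $G_i(x^*)=H_i(x^*)=0$.

Properties 1 and 2 give (i) of Proposition 5.2. If $G_i(x^*)>0$, then $\lambda_i^HH_i=\mu_i^HH_i-\delta_iG_iH_i$ is a sum of two terms that are each at most $o(1)$. Thus $|\delta_iG_iH_i|\le E_k+o(1)$, and

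$$|\lambda_i^G|\le\mu_i^G+|\delta_iH_i|\le CE_k+o(1).$$

With the symmetric estimate and properties 1 and 3, this gives (ii). The theorem then follows from Proposition 5.2, since MPCC-CPLD implies AC-regularity.

*Method (S).* Properties 1 and 2 are immediate, using $-\delta_iG_iH_i\le\varepsilon-\delta_i\tau$. Suppose that property 3 fails, say $\lambda_i^G\ge\eta$ and $\lambda_i^H\le-\eta$ along a subsequence, with $\eta>0$. Then $\delta_iG_i\ge\eta$, so $G_i>0$ and $\delta_i\to\infty$. But

$$\delta_i\tau\le\delta_iG_iH_i+\varepsilon=\mu_i^GG_i-\lambda_i^GG_i+\varepsilon\le2\varepsilon,$$

so $\delta_i$ is bounded, a contradiction.

*Method (E).* Stationarity in $\xi$ gives $\rho+\mu^+=\mathbf 1^T\mu^c+\mu^-+o(1)$. If $\xi$ had a positive limit along a subsequence, then $\mu^c\to0$ and $\mu^-\to0$ there, contradicting $\rho\ge\rho_1$. Hence $\xi\to0$, $\mu^+\to0$, and $\mathbf 1^T\mu^c\le\rho+o(1)$.

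Each product $\mu_l^c(c_l-\xi)$ is therefore at most $\varepsilon(\rho+o(1))\to0$. Their sum tends to zero, so each tends to zero. Since $-\mu_l^cc_l\le-\mu_l^c(c_l-\xi)$, property 1 follows. Property 2 is immediate. Property 3 follows, as in [2], from

$$\lambda_i^G\lambda_i^H\ge-\rho\,(\mu_i^GG_i+\mu_i^HH_i)\ge-2\rho\varepsilon\to0.$$

*Method (A).* Both $(\bar\mu-\rho v)v$ and $[\bar\mu-\rho v]_+v$ are at most $\bar\mu^2/(4\rho)$, and the multipliers $\mu$ of inactive constraints eventually vanish. This gives properties 1 and 2.

For property 3, we argue along subsequences. If $\delta_i$ is bounded, then $\lambda_{(i)}$ is within $o(1)$ of $\mathbb R_+^2$. If $\delta_i\to\infty$, then $\rho G_iH_i\to\infty$. So $G_i$ and $H_i$ have the same sign, and $\rho|G_i|,\rho|H_i|\to\infty$. For large $k$, both entries of $\lambda_{(i)}$ are negative when that sign is positive, and positive when it is negative. ∎

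### 5.3. A hypothesis on the constraints cannot be avoided

*Example 2.* Fix $c_0>0$ and $\theta\in(0,1)$. Let $\psi$ be a $C^\infty$ function with $\psi(0)=0$ that equals $\psi_k=c_0\theta^k$ near $1/k$. Such a function exists because the bumps $\beta_k$ can be chosen with each derivative growing polynomially in $k$. Consider

$$\min\ -x_1\quad\text{s.t.}\quad\psi(x_3)-2x_2\le0,\quad(x_1,x_2)\in L,\quad(x_3,0)\in L.$$

The point $x^*=(1,0,0)$ is feasible. No active constraint depends on $x_1$, so $x^*$ is not AW-stationary. On the other hand, $\nabla F(x)N^X(F(x^*))\subset\{0\}\times\mathbb R^2$ for every $x$, with equality at $x^*$. Thus $x^*$ is AW-, AC-, and AM-regular.

Nevertheless, all three methods have exact stationary points converging to $x^*$. Multipliers not listed below are zero.

- For (S), take $\tau_k=\psi_k/2$, $x^k=(1,\tau_k,1/k)$, $\delta_1=1/\tau_k$, and $\mu^g=\delta_1/2$.
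- For (E), take the same $x^k$, with $\rho_k=2/\psi_k$, $\xi_k=0$, and $\mu^g=\mu^-=\rho_k/2$.
- For (A), take $\bar\mu=0$, $\rho_k=25/(4\psi_k^2)$, and $x^k=(1,2\psi_k/5,1/k)$. Then $\mu^g=\rho_k\psi_k/5$ and $\delta_1=2\rho_k\psi_k/5$.

In each case $\lambda_1^G=-1$, although $G_1$ is inactive.

Since $G$ and $H$ are linear, the second sequence shows that [2, Theorem 5.6] is false as stated. The step that fails is the assertion that the multipliers of the inactive $G_i$ and $H_i$ tend to zero. For $\bar\xi>0$, Theorem 5.3 restores that theorem for tame constraints. It also restores the consequence drawn from it under MPCC-CPLD in [2, Corollary 5.7].

The third sequence becomes a run of [2, Algorithm 5.1], with penalty factor $\theta^{-2}$, if we repeat an iterate whenever the penalty parameter is left unchanged. Hence the GKL hypothesis cannot simply be deleted from [2, Theorem 5.1 or Corollary 5.2].

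## 6. Conclusions

Whether a scheme reaches approximately stationary points can be decided from the scheme alone, and the answer depends on the class of constraints. For $C^1$ data, the multipliers must have asymptotically correct signs along every convergent sequence that the scheme allows. For subanalytic schemes and constraints, only arcs of finite action matter.

For scale-invariant semialgebraic relaxations with at least two pairs, this identifies exactly when the expectation expressed in [2] holds. A theorem under MPCC-LICQ extends to tame constraints precisely for flat or star-shaped sets, and to all $C^1$ constraints precisely for flat ones.

Our results concern feasible limit points and do not guarantee that such points exist. Under MPCC-CPLD we have given only a sufficient condition. An exact criterion for that class, or for affine constraints, remains open.
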